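\documentclass[11pt,preprint,3p,authoryear,a4paper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Db}{\overline{D}}

\begin{document}

\begin{frontmatter}

\title{On the optimality of hybrid dividend strategies for a Brownian surplus under an arbitrary renewal calendar}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A company whose surplus is a Brownian motion with drift pays dividends until ruin. Regular dividends are free of cost, but can be paid only on the dates of a calendar. Extraordinary dividends can be paid at any time, at a fixed and a proportional cost. The strategy that maximises expected discounted net dividends is known when the dates form a Poisson process.

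We determine its form for every renewal calendar independent of the surplus, including Erlang and equally spaced dates. If the drift is non-negative, one constant barrier is optimal on the regular dates. Between them it is optimal to use one trigger and one target, which depend on the time since the last date. If the drift is negative, it is optimal to liquidate on the first regular date, or earlier if the surplus enters a time-dependent interval.

For non-negative drift we also identify exactly when the trigger is finite. This is the case if and only if the fraction of a payment left after proportional costs exceeds an explicit index, which depends only on the calendar and the discount rate. The trigger is then of the order of the reciprocal of the difference. For equally spaced dates, this gives a window of explicit length before each regular date in which no extraordinary dividend is paid.
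\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Background}

The optimal dividend problem asks how a risky business should distribute its surplus in order to maximise the expected present value of the payments made before ruin. For a profitable business with a Brownian surplus that can pay at any time, the answer is classical. Without costs, everything above a barrier is paid out. With a fixed cost per payment, the company waits for a trigger level and then pays down to a lower target; see \citet{JS95}.

Actual companies decide on most dividends according to a calendar. \citet{ACT11} modelled the gaps between decision dates by Erlang variables, which approach a constant as the shape parameter grows. \citet{ABT11} allowed payments only at renewal dates. They proved that a band strategy is optimal for a L\'evy surplus, and that it reduces to a barrier for a Brownian surplus with Poisson dates. \citet{ATW18} obtained the optimality of a barrier for Erlang(2) gaps. For equally spaced dates, \citet{KRS21} characterised the value function by a periodic dynamic programming equation and computed it numerically. In optimal stopping, Erlang dates and their deterministic limit were recently studied by \citet{ST26}.

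\subsection{Extraordinary dividends and the calendar}

A calendar does not prevent a company from declaring a special dividend between two dates, although doing so is more expensive. Strategies that use both kinds of payment are called \emph{hybrid}. With proportional costs, optimal hybrid strategies were found by \citet{ATW16} for a Brownian surplus and by \citet{PY20} for spectrally positive L\'evy processes.

The closest work to ours is \citet{ALW21}, where extraordinary dividends also bear a fixed cost. For a profitable business, they show that three constant levels suffice: a barrier for regular dividends, and a trigger and a target for extraordinary ones. Extraordinary dividends are used exactly when $\beta>\gamma/(\gamma+\delta)$, where $1-\beta$ is the proportional cost, $\gamma$ is the rate of regular dates and $\delta$ is the discount rate.

In all three papers the regular dates are Poisson, so the next date is never known to be near. Such a model cannot say whether a special dividend should be paid a month before the annual one. \citet[Remark 2.1]{ALW21} present the Poisson case as a first step towards Erlang and deterministic calendars, and point out how hard optimality is to prove there. Other solved problems with fixed costs likewise have Poisson dates \citep{ALW20,KMM26} or no calendar \citep{WXY26}. We know of no earlier optimality result for hybrid strategies with fixed costs under a calendar that is not Poisson.

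\subsection{Contributions and structure of the paper}

We keep the Brownian surplus and the costs of \citet{ALW21}, and let the gaps between regular dates have an arbitrary distribution on $(0,\infty)$. No density, moment or monotone hazard rate is required. Theorem~\ref{T.structure} gives the form of an optimal strategy for both signs of the drift. Theorem~\ref{T.index} gives the index that replaces $\gamma/(\gamma+\delta)$. For non-negative drift, this index decides at each moment whether any level of surplus justifies an extraordinary dividend.

With a general calendar, the trigger and the target are free boundaries of a parabolic problem, and there is no explicit candidate to verify. The value function is in general not concave. The $K$-convexity of \citet{Sca60} can be adapted to handle the extraordinary dividends. However, it controls the value function only up to the fixed cost, and so it does not exclude several payment bands on the regular dates, where no such cost is due.

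The main new step is to exclude those bands. We use a family of linear differential inequalities which forces the marginal value of surplus to decrease wherever it exceeds one. To carry these inequalities across the free boundary, we prove that the derivative of the scale function is always at least as large at the trigger as at the target.

Several other ingredients are borrowed. We replace time by a sequence of exponential phases, as in \citet{Car98}, \citet{AAU02} and \citet{BET05}. We solve each phase by maximising a ratio, as in \citet{Loe09} and \citet{ALW21}. We close the problem by a contraction on a class of functions whose shape is preserved, as \citet{JP12} do with concave functions. One of our estimates is a two-point maximum principle in the spirit of \citet{Kor83}.

Section~\ref{S.model} contains the model and the main results, and Section~\ref{S.ver} a verification lemma. Section~\ref{S.shape} introduces the class of functions on which the argument rests. Sections~\ref{S.pos} and~\ref{S.neg} prove optimality for non-negative and negative drift. Section~\ref{S.index} establishes the index criterion, Section~\ref{S.ill} applies it to particular calendars, and Section~\ref{S.con} concludes. The longer proofs are in the appendices.

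\section{The model}\label{S.model}

\subsection{Surplus and calendar}

Before dividends, the surplus is
\[
X(t)=x+\mu t+\sigma B(t),\qquad x\ge0,\quad \mu\in\mathbb R,\quad \sigma>0,
\]
where $B$ is a standard Brownian motion. The regular dates $T_1<T_2<\cdots$ form a renewal sequence independent of $B$, whose gaps have distribution $F$ on $(0,\infty)$. We write $\Fb(s)=F((s,\infty))$ and $\ell=\sup\{s:\Fb(s)>0\}\in(0,\infty]$.

The \emph{age} $A(t)$ is the time since the last regular date. Under $\Pb_{s,x}$ the initial surplus is $x$ and the initial age is $s\in[0,\ell)$, so that
\[
\Pb_{s,x}(T_1>t)=\Fb(s+t)/\Fb(s).
\]
We drop a subscript when it is irrelevant. The company observes the surplus and the dates as they occur. The filtration $(\mathscr F_t)$ is the usual augmentation of this information.

\subsection{Dividends and their expected present value}

A strategy $\pi$ consists of regular dividends $\nu_i\ge0$ paid at the dates $T_i$, and extraordinary dividends $\xi_j>0$ paid at stopping times $\theta_1<\theta_2<\cdots$. It is \emph{admissible} if each amount is known at the time of payment, every bounded time interval contains finitely many payments, and payments never exceed the available surplus. The controlled surplus is
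\[
X^\pi(t)=X(t)-\sum_{T_i\le t}\nu_i-\sum_{\theta_j\le t}\xi_j,\qquad X^\pi(0-)=x,
\]
until the ruin time $\tau^\pi$ at which it reaches zero. After $\tau^\pi$ nothing is paid and we set $X^\pi=0$.

Throughout, $\delta>0$, $0<\beta\le1$ and $\chi>0$. An extraordinary dividend $\xi$ is worth $\beta\xi-\chi$ to the owners. The value function is
\begin{equation}\label{E.value}
v(s,x)=\sup_\pi\ \E_{s,x}\Big[\sum_i e^{-\delta T_i}\nu_i+\sum_j e^{-\delta\theta_j}(\beta\xi_j-\chi)\Big],
\end{equation}
with the supremum taken over admissible strategies. The variable $\Xi=\sup_{t}e^{-\delta t/2}\max_{u\le t}X(u)$ has moments of all orders. We have $X^\pi(t)\le e^{\delta t/2}\Xi$, and the discounted gross dividends are at most $2\Xi$. Hence the expectation in \eqref{E.value} is well defined in $[-\infty,\infty)$.

\subsection{Relevant dividend strategies}

The following are age-dependent versions of the strategies of \citet{ALW21}.

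\begin{definition}
Let $a_p\ge0$. Let $b:[0,\ell)\to(0,\infty]$ be Borel, and let $a_c$ be a Borel function on $\{b<\infty\}$ with $0\le a_c<b$. A \emph{hybrid $(a_p,a_c,b)$ strategy} is an admissible strategy whose only payments are the following.
\begin{enumerate}
\item At each regular date $T_i$, it pays the regular dividend $(X^\pi(T_i-)-a_p)^+$.
\item At any other time $t$ with $X^\pi(t-)\ge b(A(t))$, it pays the extraordinary dividend $X^\pi(t-)-a_c(A(t))$.
\end{enumerate}
If $b\equiv\infty$, it is called a \emph{periodic barrier strategy}.
\end{definition}

\begin{definition}
For each $s\in[0,\ell)$ let $I(s)\subset(0,\infty)$ be a closed interval, possibly empty or unbounded. A \emph{liquidation strategy} with intervals $I$ pays the whole surplus as an extraordinary dividend at the first time $t<T_1$ with $X^\pi(t-)\in I(A(t))$. If there is no such time, it pays the whole surplus as a regular dividend at $T_1$.
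\end{definition}

\subsection{Main results}

For a continuous function $f$ on $[0,\infty)$, the two kinds of payment are described by
\[
\R f(x)=\max_{0\le y\le x}\{f(y)+x-y\},\qquad
\M f(x)=\max_{0\le y\le x}\{f(y)+\beta(x-y)-\chi\}.
\]
We put $S(f)=\{x:f(x)=\M f(x)\}$. Thus $S_s:=S(v(s,\cdot))$ is the set of surplus levels at which an extraordinary dividend is optimal at age $s$. Primes denote derivatives with respect to the surplus.

Let $r_0>0>-p_0$ be the roots of $\frac{\sigma^2}{2}z^2+\mu z=\delta$. For $\mu\ge0$,
\[
\bar a=\frac{2\log(p_0/r_0)}{r_0+p_0}\ge0
\]
is the optimal barrier of the classical problem without costs or calendar.

\begin{theorem}\label{T.structure}
Let $F$ be any distribution on $(0,\infty)$. For each $s\in[0,\ell)$, the function $v(s,\cdot)$ has a locally Lipschitz derivative.
\begin{enumerate}
\item If $\mu\ge0$, then $S_s=[b(s),\infty)$ for some $b(s)\in(0,\infty]$, and a hybrid $(a_p,a_c,b)$ strategy is optimal for all initial states $(s,x)$. Its levels satisfy
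\[
a_p\le\bar a<b(s),\qquad s\in[0,\ell).
\]
If $a_p>0$, then $v'(0,a_p)=1$. If $b(s)<\infty$, then $v'(s,b(s))=\beta$, and $v'(s,a_c(s))=\beta$ unless $a_c(s)=0$.
\item If $\mu<0$, then each $S_s$ is a closed interval, possibly empty. The liquidation strategy with $I(s)=S_s$ is optimal for all initial states.
\end{enumerate}
\end{theorem}

Define the \emph{index of the calendar} at age $s$ by
\begin{equation}\label{E.index}
\Gamma(s)=\sup_{t>0}\ \frac{\E_s\big[e^{-\delta T_1}1_{\{T_1\le t\}}\big]}{1-e^{-\delta t}\,\Pb_s(T_1>t)}\in(0,1].
\end{equation}
It depends on $F$ and $\delta$, but not on $\mu$, $\sigma$ or the costs.

\begin{theorem}\label{T.index}
There is a constant $C$, depending only on $\mu,\sigma,\delta,\beta,\chi$, such that the following holds for every $F$ and every $s\in[0,\ell)$.
\begin{enumerate}
\item If $\mu\ge0$, then $b(s)<\infty$ if and only if $\beta>\Gamma(s)$. In that case
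\begin{equation}\label{E.bounds}
\frac{\chi}{\beta-\Gamma(s)}\le b(s)-a_c(s)\le b(s)\le\frac{C}{\beta-\Gamma(s)}.
\end{equation}
\item Let $\mu<0$. If $\beta>\Gamma(s)$, then $S_s=[b(s),\infty)$ with $b(s)\le C/(\beta-\Gamma(s))$. If $\beta<\Gamma(s)$, then $S_s$ is bounded, and possibly empty.
\end{enumerate}
\end{theorem}

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\toprule
 & $\mu\ge0$ & $\mu<0$\\
\midrule
Regular date & pay down to $a_p$ & liquidate\\
Age $s$, $\beta<\Gamma(s)$ & pay nothing & liquidate on a bounded interval$^*$\\
Age $s$, $\beta=\Gamma(s)$ & pay nothing & liquidate on an interval$^*$\\
Age $s$, $\beta>\Gamma(s)$ & pay down to $a_c(s)$ if $x\ge b(s)$ & liquidate if $x\ge b(s)$\\
\bottomrule
\end{tabular}
\caption{Optimal actions under an arbitrary renewal calendar. $^*$The interval may be empty.}\label{Tab}
\end{table}

Table~\ref{Tab} collects the two theorems. To interpret the index, suppose that a unit of cash is set aside for at most $t$ units of time. It is paid free of cost if a regular date arrives by then, and at the price $\beta$ otherwise. This is better than paying it at once exactly when the ratio in \eqref{E.index} exceeds $\beta$. Thus $\Gamma(s)$ is the lowest price at which no such delay is profitable. It has the form of an index of \citet{Git79}. For Poisson dates of rate $\gamma$, the ratio equals $\gamma/(\gamma+\delta)$ for every $t$.

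\section{A verification lemma}\label{S.ver}

Write $\A f=\frac{\sigma^2}{2}f''+\mu f'$. Let $\Dc$ be the set of functions $f\in C^1[0,\infty)$ with $f(0)=0$ and $f'$ locally Lipschitz. We first look at a single period, which ends at $T_1$ with a reward $q$.

\begin{definition}\label{D.period}
A function $V$ on $[0,\ell)\times[0,\infty)$ is a \emph{period solution} for $q$ if the following conditions hold.
\begin{enumerate}
\item[(V1)] The functions $q$ and $V(s,\cdot)$ belong to $\Dc$, are non-decreasing, and are at most $x+\mu^+/\delta$. Uniformly in $s$, their first derivatives are bounded and their second derivatives are locally bounded.
\item[(V2)] The function $K(s,x)=\Fb(s)\big(V(s,x)-q(x)\big)$ is locally Lipschitz. If $\ell<\infty$, then $V(s,\cdot)\to q$ locally uniformly as $s\uparrow\ell$.
\item[(V3)] $V(s,\cdot)\ge\M V(s,\cdot)$ for all $s$.
\item[(V4)] $\partial_sK+\Fb\,(\A-\delta)V\le0$ a.e., with equality a.e.\ on $\{V>\M V\}$.
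\end{enumerate}
\end{definition}

If $F$ has a hazard rate $h$, the expression in (V4) is $\Fb\,[\partial_sV+(\A-\delta)V+h(q-V)]$. The formulation through $K$ also covers atoms and singular distributions.

The \emph{$V$-rule} pays an extraordinary dividend between regular dates as soon as the surplus lies in $S(V(A(t),\cdot))$. It reduces the surplus to the smallest maximiser in the definition of $\M$.

\begin{lemma}\label{L.ver}
Let $V$ be a period solution for $q$.
\begin{enumerate}
\item The $V$-rule is admissible, and it attains the supremum in
\begin{equation}\label{E.period}
V(s,x)=\sup_\pi\ \E_{s,x}\Big[\sum_{\theta_j<T_1}e^{-\delta\theta_j}(\beta\xi_j-\chi)+e^{-\delta T_1}q(X^\pi(T_1-))\Big].
\end{equation}
\item Let $\theta$ be the first time $t<\ell-s$ with $X(t)\in\{0\}\cup S(V(s+t,\cdot))$, and $\theta=\infty$ if there is none. Then
\begin{equation}\label{E.stopped}
V(s,x)=\E_{s,x}\Big[e^{-\delta\theta}V(s+\theta,X(\theta))1_{\{\theta<T_1\}}+e^{-\delta T_1}q(X(T_1))1_{\{T_1\le\theta\}}\Big].
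\end{equation}
\item If $q=\R V(0,\cdot)$, then $V=v$. It is then optimal to follow the $V$-rule between regular dates, and on those dates to pay down to the smallest maximiser in $\R V(0,\cdot)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply It\^o's formula to $K$, because $V$ itself may jump at the atoms of $F$. See Appendix~\ref{A.ver}.
\end{proof}

\section{The shape of the value function}\label{S.shape}

In this section $\mu\ge0$.

\subsection{A class of functions}

Let $W(x)=w_0(e^{r_0x}-e^{-p_0x})$, a multiple of the scale function, so that $\A W=\delta W$. For $w_0>0$, the derivative $W'$ is strictly convex and has its minimum at $\bar a$, where $W''(\bar a)=0$. We choose $w_0$ so that $W'(\bar a)=1$. Then $W(\bar a)=\mu/\delta$. Put
\[
\bar v(x)=W(x\wedge\bar a)+(x-\bar a)^+,\qquad \eta=-W''(0)=\frac{2\mu}{\sigma^2}W'(0).
\]
The function $\bar v$ is the value of the classical problem. It is of class $C^2$, and direct calculation gives
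\begin{equation}\label{E.vbar}
1\le\bar v'\le W',\quad -\eta e^{-p_0x}\le\bar v''\le0,\quad \bar v\le x+\frac\mu\delta,\quad (\A-\delta)\bar v=-\delta(x-\bar a)^+.
\end{equation}

We need two families of comparison functions. First, for $\xi>\chi/\beta$, let
\[
\Delta_\xi(y)=W(y+\xi)-W(y).
\]
This function is strictly convex and has a unique minimiser $y_\xi$ on $[0,\infty)$. Put $c_\xi=(\beta\xi-\chi)/\Delta_\xi(y_\xi)$.

Second, let $0<k<\sigma^2/(2\mu)$, where the upper limit is infinite if $\mu=0$. With $\kappa=2k/\sigma^2$ we have $1-\kappa\mu>0$ and
\begin{equation}\label{E.kappa}
f'+kf''=(1-\kappa\mu)f'+\kappa\A f.
\end{equation}
In particular $W'+kW''$ is positive on $[0,\infty)$ and tends to infinity. Define
\[
\phi_k=C_k(W'+kW''),\qquad\text{with $C_k$ chosen so that }\min_{[0,\infty)}\phi_k=1.
\]

\begin{lemma}\label{L.phi}
We have $C_k\ge1$. For every $x\in[0,\bar a)$ there is a $k\in(0,\sigma^2/(2\mu))$ with $\phi_k(x)=1$.
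\end{lemma}

\begin{proof}
The first claim follows from $\phi_k(\bar a)=C_k$. For $x<\bar a$ we have $W''(x)<0$, and we take
\[
k=-\frac{W''(x)}{W'''(x)}=\frac{\sigma^2}{2}\,\frac{|W''(x)|}{\delta W'(x)+\mu|W''(x)|}.
\]
This lies in the required range and gives $\phi_k'(x)=0$. Since $\A\phi_k=\delta\phi_k>0$, every critical point of $\phi_k$ in $[0,\infty)$ is a strict local minimum. So there is only one, and it is the global minimum.
\end{proof}

\begin{definition}\label{D.class}
The class $\Cc$ consists of the functions $f\in\Dc$ with the following properties.
\begin{enumerate}
\item[(C1)] $0\le f'\le\bar v'$, and $f''(x)\ge-\eta e^{-p_0x}$ a.e.
\item[(C2)] $f(x)-f(y)\ge\beta(x-y)-\chi$ for $0\le y\le x$.
\item[(C3)] $f(y)-f(x)+(x-y)f'(x)\le\chi$ for $0\le y\le x$.
\item[(C4)] For every $\xi>\chi/\beta$, the function $g=f-c_\xi W$ satisfies
\[
g\ge0\ \text{ on }[0,y_\xi+\xi],\qquad g(y+\xi)\ge g(y)\ \text{ for }0\le y\le y_\xi.
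\]
\item[(C5)] For every $k\in(0,\sigma^2/(2\mu))$, $f'+kf''\le\phi_k$ a.e.
\end{enumerate}
\end{definition}

Condition (C2) says that $f\ge\M f$. Condition (C3) is that of \citet{Sca60}. It is equivalent to
\begin{equation}\label{E.scarf}
x\mapsto\frac{f(x)-f(y)+\chi}{x-y}\quad\text{is non-increasing on $(y,\infty)$, for each }y\ge0.
\end{equation}
Condition (C5) will give the barrier on regular dates. Condition (C4) is needed to preserve (C5), through the implication
\begin{equation}\label{E.balance}
f(y+\xi)-f(y)=\beta\xi-\chi>0\quad\Longrightarrow\quad W'(y+\xi)\ge W'(y).
\end{equation}
To see this, note that for $y<y_\xi$, (C4) gives $f(y+\xi)-f(y)\ge c_\xi\Delta_\xi(y)>\beta\xi-\chi$. So the hypothesis of \eqref{E.balance} forces $y\ge y_\xi$, where $\Delta_\xi'\ge0$.

\begin{lemma}\label{L.compact}
The class $\Cc$ is convex, contains $\bar v$, and is compact for locally uniform convergence of $f$ and $f'$. The second derivatives of its members are locally bounded, uniformly over $\Cc$.
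\end{lemma}

\begin{proof}
Conditions (C1) and (C5) bound $f'$ and $f''$ locally. All five conditions are linear inequalities that are preserved under limits, those for $f''$ in the sense of distributions. This gives convexity and, by the Arzel\`a--Ascoli theorem, compactness.

For $\bar v$, conditions (C1)--(C3) follow from \eqref{E.vbar}. Condition (C5) follows from $C_k\ge1$ on $[0,\bar a]$, and from $\phi_k\ge1$ beyond $\bar a$.

For (C4), let $g=\bar v-c_\xi W$. Since $\bar v'/W'$ is non-increasing, $g$ first increases and then decreases. Also $g(y_\xi+\xi)-g(y_\xi)\ge\xi-(\beta\xi-\chi)>0$. Hence $g$ increases on $[0,y_\xi]$, and $g(x)\ge g(y)$ whenever $y\le y_\xi$ and $y\le x\le y_\xi+\xi$. Both inequalities in (C4) are special cases.
\end{proof}

\subsection{The payment regions}

\begin{lemma}\label{L.regions}
Let $f\in\Cc$.
\begin{enumerate}
\item If $S(f)$ is not empty, then $S(f)=[b,\infty)$ with $b>\bar a$. In that case $f(y)-\beta y$ has a smallest global maximiser $a_c<b$, and
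\[
f(x)=f(a_c)+\beta(x-a_c)-\chi,\qquad x\ge b.
\]
Moreover $f'(b)=\beta$, and $f'(a_c)=\beta$ if $a_c>0$.
\item Let $a_p=\inf\{x\ge0:f'(x)\le1\}$. Then $a_p\le\bar a$, and the smallest maximiser in $\R f(x)$ is $x\wedge a_p$. Moreover $(\R f)'=\max(f',1)$ and $\R f\in\Cc$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $b$ be the least element of the closed set $S(f)$, and let $y<b$ be a maximiser in $\M f(b)$. The ratio in \eqref{E.scarf} equals $\beta$ at $b$, and is at least $\beta$ everywhere by (C2). It therefore equals $\beta$ on $[b,\infty)$. So $f(x)-\beta x$ is constant on $[b,\infty)$, at a distance $\chi$ below its global maximum. This proves all the claims except $b>\bar a$.

Since $f'\ge0$ and $f'(b)>0$, we have $f(b)>f(a_c)$. By \eqref{E.balance}, $W'(b)\ge W'(a_c)$. As $W'$ is strictly decreasing on $[0,\bar a]$, it follows that $b>\bar a$.

2. The inequalities (C5) hold at every point where $f'$ is differentiable. Let $x$ be such a point with $f'(x)>1$. Then $x<\bar a$ by (C1). Lemma~\ref{L.phi} gives a $k>0$ with $f'(x)+kf''(x)\le1$, so $f''(x)<0$. Hence the locally Lipschitz function $\max(f',1)$ is non-increasing. It follows that $f'>1$ on $[0,a_p)$ and $f'\le1$ on $[a_p,\infty)$. This identifies the maximiser and the derivative of $\R f$.

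The function $\R f$ is concave, so it satisfies (C3). The difference $\R f-f$ is non-negative and non-decreasing, so (C2) and (C4) are inherited from $f$. Finally, $\R f$ equals $f$ on $[0,a_p]$ and has slope one beyond. This gives (C1) and (C5), because $\bar v'\ge1$ and $\phi_k\ge1$.
\end{proof}

\subsection{One exponential phase}

Suppose that only extraordinary dividends are allowed until an exponential time of rate $\gamma$, at which the owners receive $f$ of the surplus. The next result, which is the core of the paper, says that this problem preserves $\Cc$.

\begin{proposition}\label{P.phase}
For every $f\in\Cc$ and $\gamma>0$ there is a $V\in\Cc$ such that
\begin{equation}\label{E.phase}
(\A-\delta)V+\gamma(f-V)\le0\quad\text{a.e., with equality a.e.\ outside }S(V).
\end{equation}
Moreover, for each $R>0$ there is a constant $L_R$, independent of $f$ and $\gamma$, such that
\begin{equation}\label{E.step}
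\gamma|V-f|\le L_R\quad\text{on }[0,R].
\end{equation}
\end{proposition}

\begin{proof}
We construct $V$ explicitly and check the conditions of Definition~\ref{D.class} by maximum principles, in which the value at the trigger is compared with the value at the target. See Appendix~\ref{A.phase}.
\end{proof}

\section{Optimality for a profitable business ($\mu\ge0$)}\label{S.pos}

Because $\Cc$ is convex, a regular date can be inserted with any probability at the end of each phase without leaving the class. This is why no condition on $F$ is needed.

\begin{proposition}\label{P.limit}
For every $q\in\Cc$ there is a period solution $V_q$ for $q$ with $V_q(s,\cdot)\in\Cc$ for all $s\in[0,\ell)$.
\end{proposition}

\begin{proof}
We chain phases of rate $n$ and let $n\to\infty$, using \eqref{E.step} for compactness. See Appendix~\ref{A.limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T.structure} for $\mu\ge0$]
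Let $\mathcal Q=\{q\in\Cc:q'\ge1\}$. This set contains $\bar v$, and its members satisfy $x\le q(x)\le x+\mu/\delta$. By Lemma~\ref{L.compact}, it is complete for the uniform distance. By Proposition~\ref{P.limit} and Lemma~\ref{L.regions}, the map $q\mapsto\R V_q(0,\cdot)$ sends $\mathcal Q$ into itself. The representation \eqref{E.period} gives
\[
\|\R V_q(0,\cdot)-\R V_{\tilde q}(0,\cdot)\|_\infty\le\Big(\int e^{-\delta t}F(dt)\Big)\|q-\tilde q\|_\infty .
\]
So the map is a contraction and has a fixed point $q$.

By Lemma~\ref{L.ver}, $v=V_q$, and in particular $v(s,\cdot)\in\Cc$ for all $s$. Define $a_p$ by applying Lemma~\ref{L.regions} to $v(0,\cdot)$. Define $a_c(s)$ and $b(s)$ by applying it to $v(s,\cdot)$, with $b(s)=\infty$ if $S_s$ is empty. These functions are Borel, because $v$ is Borel and continuous in $x$. The optimal strategy of Lemma~\ref{L.ver} is then the hybrid $(a_p,a_c,b)$ strategy. The remaining claims are contained in Lemma~\ref{L.regions}.
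\end{proof}

\section{Optimality for an unprofitable business ($\mu<0$)}\label{S.neg}

For negative drift the value function turns out to be convex. Let $\Cc_-$ consist of the functions $f\in\Dc$ with
\begin{equation}\label{E.classneg}
0\le f'\le1,\qquad 0\le\frac{\sigma^2}{2}f''(x)\le|\mu|+\delta x\ \text{ a.e.},\qquad f(x)\ge\beta x-\chi .
\end{equation}
This class is convex and compact in the sense of Lemma~\ref{L.compact}, and it contains $f(x)=x$. A convex function attains its maximum over an interval at an endpoint. So every $f\in\Cc_-$ satisfies
\begin{equation}\label{E.opsneg}
\R f(x)=x,\qquad \M f(x)=\max\{\beta x,f(x)\}-\chi\le f(x).
\end{equation}

\begin{proposition}\label{P.neg}
For $\mu<0$, Propositions~\ref{P.phase} and~\ref{P.limit} hold with $\Cc_-$ in place of $\Cc$.
\end{proposition}

\begin{proof}
Each phase is now an optimal stopping problem. See Appendix~\ref{A.neg}.
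\end{proof}

\begin{proof}[Proof of Theorem~\ref{T.structure} for $\mu<0$]
Take $q(x)=x$. By \eqref{E.opsneg} we have $q=\R V_q(0,\cdot)$, so $v=V_q$ by Lemma~\ref{L.ver}. Again by \eqref{E.opsneg}, $S_s$ is the zero set of the non-negative convex function $v(s,x)-\beta x+\chi$. It is therefore a closed interval. The smallest maximiser in $\M v(s,\cdot)$ is $0$ on $S_s$, and that in $\R v(0,\cdot)$ is $0$ everywhere. So the optimal strategy of Lemma~\ref{L.ver} is the stated liquidation strategy.
\end{proof}

\section{On the timing of extraordinary dividends}\label{S.index}

Fix an age $s$, and put
\[
N(t)=\E_s\big[e^{-\delta T_1}1_{\{T_1\le t\}}\big],\qquad \Db(t)=e^{-\delta t}\,\Pb_s(T_1>t),\qquad D(t)=1-\Db(t).
\]
Thus $\Gamma(s)=\sup_{t>0}N(t)/D(t)$. We first bound from below the value of postponing a payment.

\begin{lemma}\label{L.postpone}
If $\mu\ge0$, then for all $y\ge0$ and $\xi,t>0$,
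\[
v(s,y+\xi)-v(s,y)\ge\xi N(t)+(\beta\xi-\chi)\Db(t).
\]
\end{lemma}

\begin{proof}
Let $\pi$ be optimal from $(s,y)$, with ruin time $\tau$. Starting from $y+\xi$, make the same payments. The surplus is then $X^\pi+Q$, where $Q=\xi$ up to time $\tau$. After $\tau$, the process $Q$ follows the increments of $X$ until it is absorbed at zero. At time $t\wedge T_1$, pay out $Q(t\wedge T_1)$ as well. This is a regular dividend if $T_1\le t$. Otherwise it is an extraordinary one, merged with any payment that $\pi$ makes at $t$. The new strategy is admissible, and earns at least
\[
e^{-\delta T_1}Q(T_1)1_{\{T_1\le t\}}+e^{-\delta t}(\beta Q(t)-\chi)1_{\{T_1>t\}}
\]
more than $\pi$. By independence, $B$ remains a Brownian motion when the whole calendar is added to $\mathscr F_0$. Since $\mu\ge0$, the process $Q$ is a submartingale in that filtration. Hence the conditional expectation of $Q(t\wedge T_1)$ given the calendar is at least $\xi$, and the claim follows.
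\end{proof}

In the other direction, a large enough surplus makes every delay unprofitable once $\beta$ exceeds the index.

\begin{proposition}\label{P.upper}
Let $\mu\in\mathbb R$. There is a constant $C$, depending only on $\mu,\sigma,\delta,\beta,\chi$, such that $x\in S_s$ whenever $\beta>\Gamma(s)$ and $x\ge C/(\beta-\Gamma(s))$.
\end{proposition}

\begin{proof}
We show that waiting until the time $\theta$ of \eqref{E.stopped} loses at least $\frac12(\beta-\Gamma(s))\,x\,\E D(\theta)$ and gains at most a constant times $\E D(\theta)$. See Appendix~\ref{A.upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T.index}]
Let $\mu\ge0$ and $b(s)<\infty$. Apply Lemma~\ref{L.postpone} with $y=a_c(s)$ and $\xi=b(s)-a_c(s)$. The left-hand side is $\beta\xi-\chi$, so $(\beta\xi-\chi)D(t)\ge\xi N(t)$ for all $t>0$. Thus $\beta-\Gamma(s)\ge\chi/\xi>0$. This proves the necessity of $\beta>\Gamma(s)$ and the lower bound in \eqref{E.bounds}. For either sign of $\mu$, Proposition~\ref{P.upper} and Theorem~\ref{T.structure} show that $S_s$ is a half-line when $\beta>\Gamma(s)$, with the stated upper bound on $b(s)$.

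Finally, let $\mu<0$ and $\beta<\Gamma(s)$. Choose $t$ with $N(t)+\beta\Db(t)>\beta$. Without dividends, the surplus absorbed at zero has mean at least $x-|\mu|t$ at all times up to $t$. Paying everything at $t\wedge T_1$ therefore gives
\[
v(s,x)\ge(x-|\mu|t)\big(N(t)+\beta\Db(t)\big)-\chi .
\]
This exceeds $\beta x-\chi$ for large $x$, so $S_s$ is bounded.
\end{proof}

\section{Illustrations}\label{S.ill}

In this section $\mu\ge0$. Let $m(s)=\E_s[e^{-\delta T_1}]$ be the value of one unit paid on the next regular date.

\begin{corollary}\label{C.cal}
\begin{enumerate}
\item A periodic barrier strategy is optimal for all initial states if and only if $\beta\le\inf_s m(s)$.
\item If $m$ is non-decreasing, in particular if $\Fb$ is log-concave, then $\Gamma=m$. The ages with a finite trigger then form an interval $[0,s^*)$, where $0\le s^*\le\ell$.
\end{enumerate}
\end{corollary}

\begin{proof}
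Letting $t\to\infty$ in \eqref{E.index} gives $\Gamma\ge m$. So $\beta\le\inf m$ implies $b\equiv\infty$. Conversely, a strategy without extraordinary dividends earns at most
\[
\E_s\big[e^{-\delta T_1}(x+\mu T_1+\mu/\delta)\big]\le m(s)x+2\mu/\delta,
\]
because $\R v(0,\cdot)\le\bar v$. If $m(s)<\beta$, this is less than $\beta x-\chi$ for large $x$.

If $m$ is non-decreasing, then $m(s)=N(t)+\Db(t)m(s+t)\ge N(t)+\Db(t)m(s)$, where the terms containing $\Db(t)$ vanish for $t\ge\ell-s$. Hence $\Gamma(s)\le m(s)$. Since $m$ is right-continuous, the set $\{m<\beta\}$ has the stated form. If $\Fb$ is log-concave, then $\Fb(s+t)/\Fb(s)$ is non-increasing in $s$, so $m$ is non-decreasing.
\end{proof}

\subsection{Poisson dates}

Here $v$ does not depend on the age, so $a_c$ and $b$ are constant, and $\Gamma=\gamma/(\gamma+\delta)$. We recover the optimality of the periodic and hybrid strategies of \citet{ALW21}, and the threshold between them.

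\subsection{Equally spaced dates}

If the dates are $\ell$ apart, then $\Gamma(s)=e^{-\delta(\ell-s)}$. No extraordinary dividend is paid, however large the surplus, when the time to the next regular date is at most
\[
\frac1\delta\log\frac1\beta .
\]
At every earlier age the trigger is finite. If $s^*=\ell-\delta^{-1}\log(1/\beta)$ is positive, then by \eqref{E.bounds} the trigger lies between two positive multiples of $1/(s^*-s)$ on $[0,s^*)$.

\subsection{Erlang dates}

Let the gaps be Erlang with shape $n\ge2$ and mean $1/\gamma$, and put $w=n\gamma/(n\gamma+\delta)$. Conditioning on the number of completed stages gives
\[
\Gamma(s)=\sum_{j=0}^{n-1}\frac{(n\gamma s)^j}{j!}\,w^{n-j}\Big/\sum_{j=0}^{n-1}\frac{(n\gamma s)^j}{j!},
\]
which increases from $w^n$ to $w$. If $\beta\le w^n$, a periodic barrier strategy is optimal. If $\beta\ge w$, the trigger is finite at every age. If $w^n<\beta<w$, it is finite only before an age $s^*\in(0,\infty)$. This last regime does not exist for Poisson dates.

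For example, take the baseline values $\gamma=1$, $\delta=0.15$ and $\beta=0.9$ of \citet{ALW21}. With Poisson dates, extraordinary dividends are paid at all ages. With Erlang(2) dates they are paid only before age $s^*\approx0.57$, and with annual dates only before age $s^*\approx0.30$.

\section{Conclusion}\label{S.con}

For a Brownian surplus with non-negative drift, the three-level description of optimal regular and extraordinary dividends holds for every independent renewal calendar, once the trigger and the target are allowed to depend on the age. The index \eqref{E.index} determines when the trigger is finite and gives its order of magnitude. For negative drift, liquidation on an age-dependent interval is optimal.

We have not addressed the uniqueness of the levels, or their continuity and monotonicity in the age. For negative drift and $\beta\le\Gamma(s)$, we have no explicit criterion for the liquidation interval to be non-empty. The proofs use the absence of jumps in the surplus and of fixed costs on regular dividends.

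\begin{thebibliography}{99}

\bibitem[Albrecher et~al.(2011a)]{ABT11} Albrecher, H., B\"auerle, N., Thonhauser, S., 2011a. Optimal dividend-payout in random discrete time. Statistics \& Risk Modeling 28, 251--276.

\bibitem[Albrecher et~al.(2011b)]{ACT11} Albrecher, H., Cheung, E.C.K., Thonhauser, S., 2011b. Randomized observation periods for the compound Poisson risk model: dividends. ASTIN Bulletin 41, 645--672.

\bibitem[Asmussen et~al.(2002)]{AAU02} Asmussen, S., Avram, F., Usabel, M., 2002. Erlangian approximations for finite-horizon ruin probabilities. ASTIN Bulletin 32, 267--281.

\bibitem[Avanzi et~al.(2020)]{ALW20} Avanzi, B., Lau, H., Wong, B., 2020. Optimal periodic dividend strategies for spectrally positive L\'evy risk processes with fixed transaction costs. Insurance: Mathematics and Economics 93, 315--332.

\bibitem[Avanzi et~al.(2021)]{ALW21} Avanzi, B., Lau, H., Wong, B., 2021. On the optimality of joint periodic and extraordinary dividend strategies. European Journal of Operational Research 295, 1189--1210. arXiv:2006.00717.

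\bibitem[Avanzi et~al.(2016)]{ATW16} Avanzi, B., Tu, V., Wong, B., 2016. On the interface between optimal periodic and continuous dividend strategies in the presence of transaction costs. ASTIN Bulletin 46, 709--746.

\bibitem[Avanzi et~al.(2018)]{ATW18} Avanzi, B., Tu, V., Wong, B., 2018. Optimal dividends under Erlang(2) inter-dividend decision times. Insurance: Mathematics and Economics 79, 225--242.

\bibitem[Bouchard et~al.(2005)]{BET05} Bouchard, B., El Karoui, N., Touzi, N., 2005. Maturity randomization for stochastic control problems. Annals of Applied Probability 15, 2575--2605.

\bibitem[Carr(1998)]{Car98} Carr, P., 1998. Randomization and the American put. Review of Financial Studies 11, 597--626.

\bibitem[Gittins(1979)]{Git79} Gittins, J.C., 1979. Bandit processes and dynamic allocation indices. Journal of the Royal Statistical Society B 41, 148--177.

\bibitem[Jeanblanc-Picqu\'e and Shiryaev(1995)]{JS95} Jeanblanc-Picqu\'e, M., Shiryaev, A.N., 1995. Optimization of the flow of dividends. Russian Mathematical Surveys 50, 257--277.

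\bibitem[Jiang and Pistorius(2012)]{JP12} Jiang, Z., Pistorius, M., 2012. Optimal dividend distribution under Markov regime switching. Finance and Stochastics 16, 449--476.

\bibitem[Kelbert et~al.(2026)]{KMM26} Kelbert, M., Mingachev, A.N., Moreno-Franco, H.A., 2026. An optimal periodic dividend and risk control problem for an insurance company with fixed transaction costs. arXiv:2612.09710.

\bibitem[Keppo et~al.(2021)]{KRS21} Keppo, J., Reppen, A.M., Soner, H.M., 2021. Discrete dividend payments in continuous time. Mathematics of Operations Research 46, 895--911.

\bibitem[Korevaar(1983)]{Kor83} Korevaar, N.J., 1983. Convex solutions to nonlinear elliptic and parabolic boundary value problems. Indiana University Mathematics Journal 32, 603--614.

\bibitem[Krylov(1980)]{Kry80} Krylov, N.V., 1980. Controlled Diffusion Processes. Springer, New York.

\bibitem[Loeffen(2009)]{Loe09} Loeffen, R.L., 2009. An optimal dividends problem with transaction costs for spectrally negative L\'evy processes. Insurance: Mathematics and Economics 45, 41--48.

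\bibitem[P\'erez and Yamazaki(2020)]{PY20} P\'erez, J.-L., Yamazaki, K., 2020. Optimality of hybrid continuous and periodic barrier strategies in the dual model. Applied Mathematics and Optimization 82, 105--133.

\bibitem[Saarinen and Taipale(2026)]{ST26} Saarinen, H., Taipale, T., 2026. Erlangization of exercise opportunities in optimal stopping. arXiv:2612.16690.

\bibitem[Scarf(1960)]{Sca60} Scarf, H., 1960. The optimality of $(S,s)$ policies in the dynamic inventory problem. In: Mathematical Methods in the Social Sciences. Stanford University Press, 196--202.

\bibitem[Wang et~al.(2026)]{WXY26} Wang, W., Xu, Z.Q., Yan, K., 2026. Optimal reinsurance-dividend strategy with fixed transaction costs in a regime-switching Brownian risk model: a viscosity solution to the impulse control problem. arXiv:2609.32686.

\end{thebibliography}

\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}

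\section{Proof of Lemma~\ref{L.ver}}\label{A.ver}

\emph{Admissibility.} By (V2), $V=q+K/\Fb$ is right-continuous in $s$, locally uniformly in $x$. So $V-\M V$ is right-continuous along the path of the age and the surplus. The first time at which it vanishes is therefore a stopping time, and it does vanish at that time. The smallest maximiser is a Borel function of the state. After the payment we have $V-\M V=\chi$, so the next payment comes strictly later. Since $V$ is non-decreasing in $x$, each payment is at least $\chi/\beta$. The total paid by time $t$ is at most $\max_{u\le t}X(u)$, so the payment times do not accumulate.

\medskip
\emph{Parts 1 and 2.} We use It\^o's formula in the following form \citep[Chapter 2, Section 10]{Kry80}: it holds for a Brownian motion with drift and any continuous function $g(t,x)$ whose generalised derivatives $\partial_tg$, $g'$ and $g''$ are locally bounded. After odd extension in $x$, this applies to $q$ and $K$ between successive payments. On each such interval the surplus is a Brownian motion started at a stopping time. So before ruin, $(s+t,X^\pi(t))$ spends no time in any given Lebesgue null set.

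Fix an admissible $\pi$ and a time $t_0<\ell-s$. Let $\tilde X$ equal $X^\pi$ before $T_1$, and put $\tilde X(T_1)=X^\pi(T_1-)$. The process
\[
Z(t)=1_{\{t<T_1\}}/\Fb(s+t)
\]
is a bounded martingale of bounded variation on $[0,t_0]$. For $t\le t_0\wedge T_1$ define
\[
H(t)=e^{-\delta t}\big[q(\tilde X(t))+Z(t)K(s+t,\tilde X(t))\big].
\]
Then $H(t)=e^{-\delta t}V(s+t,X^\pi(t))$ for $t<T_1$, and $H(T_1)=e^{-\delta T_1}q(X^\pi(T_1-))$. Also $H=0$ from the ruin time on. For a stopping time $u\le t_0\wedge T_1\wedge\tau^\pi$, It\^o's formula and the product rule give
\begin{align*}
H(u)={}&V(s,x)+\int_0^u e^{-\delta t}Z(t)\big[\partial_sK+\Fb(\A-\delta)V\big](s+t,\tilde X(t))\,dt\\
&+\sum_{\theta_j\le u,\ \theta_j<T_1}e^{-\delta\theta_j}\big[V(s+\theta_j,X^\pi(\theta_j))-V(s+\theta_j,X^\pi(\theta_j-))\big]\\
&+\sigma\int_0^u e^{-\delta t}V'(s+t,\tilde X(t))\,dB(t)+\int_{(0,u]}e^{-\delta t}K(s+t,\tilde X(t-))\,dZ(t).
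\end{align*}
By (V1), the last line has mean zero. By (V4), the first integral is non-positive. By (V3), the bracket in the sum is at most $-(\beta\xi_j-\chi)$. Under the $V$-rule, both of these inequalities are equalities. Hence
\[
V(s,x)\ge\E_{s,x}\Big[\sum_{\theta_j\le t_0,\ \theta_j<T_1}e^{-\delta\theta_j}(\beta\xi_j-\chi)+H(t_0\wedge T_1)\Big],
\]
with equality for the $V$-rule.

Now let $t_0\uparrow\ell-s$. Then $H(t_0\wedge T_1)\to e^{-\delta T_1}q(X^\pi(T_1-))$; on the event $\{T_1=\ell-s\}$ this uses (V2). The convergence is dominated by $\Xi+\mu^+/\delta$. The gross dividends and the fixed costs each converge monotonically. This proves Part~1.

For Part~2, apply the same formula to the strategy that pays nothing, with $u=t_0\wedge T_1\wedge\theta$. The first integral vanishes by (V4), and we let $t_0\uparrow\ell-s$ as before.

\medskip
\emph{Part 3.} The argument above uses only that $B$ is a Brownian motion and that $Z$ is a martingale. It therefore applies on $[T_i,T_{i+1})$, conditionally on $\mathscr F_{T_i}$, with initial age zero. Since $q=\R V(0,\cdot)$ and $\beta\le1$, the net amount paid at $T_i$ plus $V(0,X^\pi(T_i))$ is at most $q(X^\pi(T_i-))$. Equality holds for the stated strategy. The level $y$ that this strategy leaves satisfies $V(0,y)-V(0,y')\ge y-y'$ for all $y'\le y$, so no extraordinary dividend is due at $T_i$.

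By induction, $V(s,x)$ is at least the expected discounted net dividends on $[0,T_i]$ plus $\E_{s,x}[e^{-\delta T_i}V(0,X^\pi(T_i))]$, with equality for the stated strategy. The last term is at most $\E_{s,x}[e^{-\delta T_i/2}(\Xi+\mu^+/\delta)]$, which tends to zero as $i\to\infty$. \qed

\section{Proof of Proposition~\ref{P.phase}}\label{A.phase}

Put $\rho=\gamma+\delta$. Let $r_1>0>-p_1$ be the roots of $\frac{\sigma^2}{2}z^2+\mu z=\rho$, and let $W_1(x)=e^{r_1x}-e^{-p_1x}$. With $\tau_0$ the time at which $X$ hits zero, define
\begin{equation}\label{E.U}
U(x)=\E_x\int_0^{\tau_0}\gamma e^{-\rho t}f(X(t))\,dt .
\end{equation}
This function is non-negative and non-decreasing, and it solves $(\A-\rho)U=-\gamma f$ with $U(0)=0$. The equation shows that $U'''$ is locally Lipschitz. The Green's function representation shows that $U$, $U'$ and $U''$ grow at most linearly.

We use the following maximum principle, which is valid for either sign of $\mu$.

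\begin{lemma}\label{L.mp}
Let $c<d\le\infty$. Let $\Psi$ be continuous on $[c,d]\cap\mathbb R$, with a locally Lipschitz derivative on $(c,d)$. Suppose that $(\A-\rho)\Psi\ge0$ a.e.\ and $\Psi(c)\le0$. Suppose also that either
\begin{enumerate}
\item $d<\infty$, and $\Psi(d)\le\max\{0,\Psi(y)\}$ for some $y\in[c,d)$; or
\item $d=\infty$, and $\Psi^+$ grows at most polynomially.
\end{enumerate}
Then $\Psi\le0$.
\end{lemma}

\begin{proof}
Where $\Psi>0$, the function $e^{2\mu x/\sigma^2}\Psi'(x)$ is strictly increasing. So $\Psi$ has no positive interior maximum. In the first case, a positive maximum at $d$ would also be attained at the interior point $y$. In the second case, apply the first to $\Psi-\varepsilon e^{r_1x}$ on long bounded intervals, and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Construction and condition (C2)}

Let
\[
\lambda=\sup_{0\le y<x}\frac{\beta(x-y)-\chi-U(x)+U(y)}{W_1(x)-W_1(y)}.
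\]
If $\lambda\le0$, put $V=U$ and $b=\infty$. Then (C2) and \eqref{E.phase} hold. In this case, every check at or beyond $b$ below is to be omitted, and the second case of Lemma~\ref{L.mp} is used on $[0,\infty)$.

Suppose that $\lambda>0$. A positive ratio requires $x-y>\chi/\beta$. It is then at most $\beta x/(W_1(x)-W_1(x-\chi/\beta))$, which tends to zero as $x\to\infty$. So the supremum is attained at some $(y,x)=(a,b)$, with $b-a>\chi/\beta$.

The function $\tilde V=U+\lambda W_1$ satisfies (C2), with equality at $(a,b)$. Thus $\tilde V(x)-\beta x$ has its minimum over $[a,\infty)$ at $b$, and its maximum over $[0,b]$ at $a$. Define
\[
V(x)=\begin{cases}\tilde V(x),&x\le b,\\ \tilde V(a)+\beta(x-a)-\chi,&x\ge b.\end{cases}
\]
Then $V\in\Dc$ is non-decreasing and satisfies (C2). The point $a$ maximises $V(x)-\beta x$ globally, and $[b,\infty)\subset S(V)$. Writing $V''(b)$ for the left derivative, we have
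\begin{equation}\label{E.fit}
V'(b)=\beta,\quad V''(b)\ge0,\qquad\text{and}\qquad V'(a)=\beta,\quad V''(a)\le0\quad\text{if }a>0.
\end{equation}
On $[0,b]$ we have
\begin{equation}\label{E.ode}
(\A-\rho)V=-\gamma f,
\end{equation}
and this equation may be differentiated twice a.e.

\subsection{The inequality \eqref{E.phase}}

For $x>b$, the left-hand side of \eqref{E.phase} is
\[
h(x)=\mu\beta+\gamma f(x)-\rho\big(V(a)+\beta(x-a)-\chi\big).
\]
By \eqref{E.fit} and \eqref{E.ode}, $h(b)=-\frac{\sigma^2}{2}V''(b)\le0$. Also $h(a)\ge\rho\chi$. Indeed, $h(a)-\rho\chi$ equals $-\frac{\sigma^2}{2}V''(a)$ if $a>0$, and $\mu\beta$ if $a=0$.

By \eqref{E.scarf} for $f$, the ratio $(h(x)-h(a)+\gamma\chi)/(x-a)$ is non-increasing in $x>a$. It is negative at $b$. For $x>b$ it follows that
\[
h(x)-h(a)+\gamma\chi\le\frac{x-a}{b-a}\big(h(b)-h(a)+\gamma\chi\big)\le h(b)-h(a)+\gamma\chi .
\]
So $h(x)\le h(b)\le0$, which proves \eqref{E.phase}.

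\subsection{Condition (C1)}

The condition is clear on $(b,\infty)$. On $[0,b]$ we apply Lemma~\ref{L.mp} three times, using \eqref{E.vbar} and (C1) for $f$.

First take $\Psi=V-\bar v$. Then $(\A-\rho)\Psi\ge\gamma(\bar v-f)\ge0$ and $\Psi(0)=0$. Also $\Psi(b)<\Psi(a)$, because $\bar v'\ge\beta$. Hence $V\le\bar v$, and therefore
\begin{equation}\label{E.slope0}
V'(0)\le\bar v'(0)=W'(0).
\end{equation}

Next take $\Psi=V'-\bar v'$. Then $(\A-\rho)\Psi\ge\gamma(\bar v'-f')\ge0$. By \eqref{E.slope0} and \eqref{E.fit}, $\Psi\le0$ at both ends. Hence $V'\le\bar v'$.

Finally take $\Psi=-V''-\eta e^{-p_0x}$. Then $(\A-\rho)\Psi=\gamma(f''+\eta e^{-p_0x})\ge0$ and $\Psi(b)\le0$. Equation \eqref{E.ode} gives $\A V(0)=0$, so $\Psi(0)=2\mu V'(0)/\sigma^2-\eta\le0$. Hence $V''\ge-\eta e^{-p_0x}$.

\subsection{Condition (C3)}

For a function $g$, write $\Phi_g(y,x)=g(y)-g(x)+(x-y)g'(x)$. If $x\ge b$, then $V'(x)=\beta$, and $\Phi_V(y,x)\le\chi$ by (C2).

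Suppose that (C3) fails. Then for some $\varepsilon>0$, the function $\Phi_V(y,x)-\varepsilon e^{r_0x}$ has a supremum larger than $\chi$ over $0\le y\le x$. Since $\Phi_V$ grows at most polynomially, the supremum is attained at a point with $y<x<b$. The conditions for a maximum in $x$ are
\[
(x-y)V''(x)=\varepsilon r_0e^{r_0x},\qquad V''(x)+(x-y)V'''(x)\le\varepsilon r_0^2e^{r_0x}.
\]
They imply $V''(x)>0$ and
\[
(x-y)(\A V)'(x)\le\Big(\frac{\sigma^2}{2}r_0^2+\mu r_0\Big)\varepsilon e^{r_0x}=\delta\varepsilon e^{r_0x}.
\]
If $y>0$, the conditions for a maximum in $y$ are $V'(y)=V'(x)$ and $V''(y)\le0$. If $y=0$, then $\A V(y)=0$. Since $\mu\ge0$, in both cases $\A V(y)\le\mu V'(x)\le\A V(x)$. By \eqref{E.ode},
\[
\rho\Phi_V-\gamma\Phi_f=\A V(y)-\A V(x)+(x-y)(\A V)'(x)\le\delta\varepsilon e^{r_0x}.
\]
As $\Phi_f\le\chi$, we obtain $\rho(\Phi_V-\varepsilon e^{r_0x})\le\gamma\chi<\rho\chi$, a contradiction.

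\subsection{Condition (C4)}

Fix $\xi>\chi/\beta$, and put $g=V-c_\xi W$ and $g_f=f-c_\xi W$. By \eqref{E.phase},
\begin{equation}\label{E.g}
(\A-\rho)g\le-\gamma g_f\quad\text{a.e.\ on }(0,\infty),\text{ with equality on }(0,b).
\end{equation}
By (C2) for $V$ and the definition of $c_\xi$,
\begin{equation}\label{E.gend}
g(y_\xi+\xi)\ge g(y_\xi).
\end{equation}
On $[0,y_\xi+\xi]$ we have $g_f\ge0$. So Lemma~\ref{L.mp} applies to $-g$ and gives $g\ge0$ there.

For the second inequality in (C4), we may assume $y_\xi>0$, by \eqref{E.gend}. Let
\[
\Psi(y)=g(y)-g(y+\xi)=c_\xi\Delta_\xi(y)-\big(V(y+\xi)-V(y)\big).
\]
We have $\Psi(0)=-g(\xi)\le0$ and $\Psi(y_\xi)\le0$. On $(0,y_\xi\wedge b)$, \eqref{E.g} and (C4) for $f$ give
\[
(\A-\rho)\Psi(y)\ge\gamma\big(g_f(y+\xi)-g_f(y)\big)\ge0 .
\]
If $b\le y\le y_\xi$, then $\Delta_\xi(y)\le\Delta_\xi(a)$ and $V(y+\xi)-V(y)=\beta\xi\ge V(a+\xi)-V(a)$. So $\Psi(y)\le\Psi(a)$ for such $y$. Lemma~\ref{L.mp} now gives $\Psi\le0$ on $[0,y_\xi\wedge b]$, and the last observation extends this to $[0,y_\xi]$.

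Having proved (C4) for $V$, we may apply \eqref{E.balance} to $V$. For $b<\infty$ it yields
\begin{equation}\label{E.key}
W'(b)\ge W'(a).
\end{equation}

\subsection{Condition (C5)}

On $(b,\infty)$ we have $V'+kV''=\beta\le\phi_k$. On $[0,b]$ let $\Psi=V'+kV''-\phi_k$. By (C5) for $f$,
\[
(\A-\rho)\Psi=-\gamma(f'+kf''-\phi_k)\ge0 .
\]
By \eqref{E.kappa} and \eqref{E.ode},
\[
\Psi=(1-\kappa\mu)\Psi_1+\kappa\delta\,\Psi_2+\kappa\gamma\,\Psi_3,
\]
where
\[
\Psi_1=V'-C_kW',\qquad \Psi_2=V-C_kW,\qquad \Psi_3=V-f .
\]
Since $V'\le\bar v'\le W'$ and $C_k\ge1$, we have $\Psi_1\le0$, and so $\Psi_2$ is non-increasing. By (C2) for $f$, $\Psi_3(b)\le\Psi_3(a)$. Also $\Psi_2(0)=\Psi_3(0)=0$, so $\Psi(0)\le0$.

If $a=0$, all three terms are non-positive at $b$, and $\Psi(b)\le0$. If $a>0$, then $V'(a)=V'(b)$, so \eqref{E.key} gives $\Psi_1(b)\le\Psi_1(a)$. Hence $\Psi(b)\le\Psi(a)$. In either case Lemma~\ref{L.mp} gives $\Psi\le0$. We have shown that $V\in\Cc$.

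\subsection{The estimate \eqref{E.step}}

By Lemma~\ref{L.compact}, there is a constant $L_R$ such that $|(\A-\delta)g|\le L_R$ a.e.\ on $[0,R]$ for all $g\in\Cc$. On $[0,b]$ we have $\gamma(V-f)=(\A-\delta)V$. For $b<x\le R$, \eqref{E.phase} and (C2) for $f$ give
\[
-L_R\le\gamma(V-f)(x)\le\gamma(V-f)(a)\le L_R .
\]
This completes the proof. \qed

\section{Proof of Proposition~\ref{P.limit}}\label{A.limit}

Fix $n\ge1$. Put $\Fb_i=\Fb(i/n)$ and $J=\min\{n^2,\lceil n\ell\rceil\}$, so that $\Fb_i>0$ for $i<J$. Let $V_J=q$. For $i=J-1,\dots,0$, set
\[
f_i=\frac{\Fb_{i+1}}{\Fb_i}V_{i+1}+\Big(1-\frac{\Fb_{i+1}}{\Fb_i}\Big)q,
\]
and let $V_i$ be given by Proposition~\ref{P.phase} with $f=f_i$ and $\gamma=n$. Since $\Cc$ is convex, all these functions belong to $\Cc$.

Let $K_i=\Fb_i(V_i-q)$. Then $K_{i+1}-K_i=\Fb_i(f_i-V_i)$. Let $K^n(s,\cdot)$ interpolate the $K_i$ linearly between the points $s=i/n$, with $K^n=0$ for $s\ge J/n$. For $s<J/n$, write $V^n(s,\cdot)=V_{\lfloor ns\rfloor}$ and $\Fb^{(n)}(s)=\Fb_{\lfloor ns\rfloor}$. Multiplying \eqref{E.phase} by $\Fb_i$ gives
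\begin{equation}\label{E.scheme}
\partial_sK^n+\Fb^{(n)}(\A-\delta)V^n\le0\quad\text{a.e., with equality a.e.\ on }\{V^n>\M V^n\}.
\end{equation}
By \eqref{E.step}, $|\partial_sK^n|\le L_R\Fb^{(n)}$ for $x\le R$. The functions $K^n$ also vanish at $x=0$ and are uniformly Lipschitz in $x$. Along a subsequence they therefore converge locally uniformly to a locally Lipschitz function $K$, with $|\partial_sK|\le L_R\Fb$ for $x\le R$. Define
\[
V(s,x)=q(x)+K(s,x)/\Fb(s),\qquad 0\le s<\ell .
\]

If $s<\ell$ is a continuity point of $\Fb$ and $s_n\to s$, then along the subsequence
\begin{equation}\label{E.conv}
V^n(s_n,\cdot)\to V(s,\cdot)\quad\text{locally uniformly}.
\end{equation}
So $V(s,\cdot)\in\Cc$ at such points, by compactness of $\Cc$. By right-continuity of $\Fb$, the same holds at every $s<\ell$. This gives (V1) and (V3). If $\ell<\infty$, then $K(\ell,\cdot)=0$. Hence for $x\le R$,
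\[
|V(s,x)-q(x)|\le\frac{L_R}{\Fb(s)}\int_s^\ell\Fb(u)\,du\le L_R(\ell-s),
\]
which gives (V2).

The inequality in (V4) follows from \eqref{E.scheme} by taking limits in the sense of distributions. For the equality, let $s$ be a continuity point of $\Fb$, and suppose that $V(s,x)>\M V(s,x)$. By \eqref{E.conv}, there is a neighbourhood of $(s,x)$ on which $V^n>\M V^n$ for all large $n$. Equality holds in \eqref{E.scheme} on this neighbourhood, and hence in the limit. Countably many such neighbourhoods cover $\{V>\M V\}$, apart from the null set of points whose age is an atom of $F$. This proves (V4). \qed

\section{Proof of Proposition~\ref{P.neg}}\label{A.neg}

Appendix~\ref{A.limit} used only the convexity and compactness of the class, the bounds in (V1), the inequality $f\ge\M f$, and Proposition~\ref{P.phase}. It therefore suffices to prove the analogue of Proposition~\ref{P.phase}.

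Let $f\in\Cc_-$, and define $\rho$, $W_1$ and $U$ as in Appendix~\ref{A.phase}. Now $r_1>p_1$, so $W_1$ is convex. We have $U''(0)=2|\mu|U'(0)/\sigma^2\ge0$, and Lemma~\ref{L.mp} applied to $-U''$ shows that $U$ is convex. Dividing \eqref{E.U} by $x$ and letting $x\to\infty$ gives $U'(\infty)=\gamma f'(\infty)/\rho<1$.

\medskip
\emph{Construction.} The function $g(x)=\beta x-\chi-U(x)$ is concave, with $g(0)<0$. If $g\le0$, take $V=U$. Otherwise, let $g/W_1$ attain its maximum $\lambda_1>0$ at $b_1$. If $g$ is eventually negative, let $g(x)e^{p_1x}$ attain its maximum $\lambda_2>0$ at $b_2$. Then $b_2\ge b_1$, because $W_1(x)e^{p_1x}$ is strictly increasing. If $g$ is not eventually negative, then $U'(\infty)\le\beta$, and we put $b_2=\infty$. Define
\[
V(x)=\begin{cases}U(x)+\lambda_1W_1(x),&x\le b_1,\\ \beta x-\chi,&b_1\le x\le b_2,\\ U(x)+\lambda_2e^{-p_1x},&x\ge b_2.\end{cases}
\]
The outer pieces lie above the line $\beta x-\chi$ and touch it at $b_1$ and $b_2$. So $V\in\Dc$ and $V\ge\beta x-\chi$. All the pieces are convex, hence so is $V$. Since $V'(0)\ge0$ and $V'(\infty)\le1$, we have $0\le V'\le1$.

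\medskip
\emph{The inequality \eqref{E.phase}.} Equality holds outside $[b_1,b_2]$. Inside, the left-hand side is the convex function $h(x)=\mu\beta+\gamma f(x)-\rho(\beta x-\chi)$. We have $h(b_1)=-\frac{\sigma^2}{2}V''(b_1-)\le0$. If $b_2<\infty$, then $h(b_2)\le0$ in the same way. If $b_2=\infty$, then $h'\le\rho(U'(\infty)-\beta)\le0$. In both cases $h\le0$ between $b_1$ and $b_2$.

\medskip
\emph{The bounds.} On each interval where \eqref{E.phase} is an equality, let $\Psi=\frac{\sigma^2}{2}V''-|\mu|-\delta x$. By \eqref{E.classneg},
\[
(\A-\rho)\Psi=-\gamma\frac{\sigma^2}{2}f''+|\mu|\delta+\rho(|\mu|+\delta x)\ge0 .
\]
At each of the finite endpoints $0$, $b_1$ and $b_2$ we have $V\le f$. So at these points
\[
\frac{\sigma^2}{2}V''=|\mu|V'+\delta V+\gamma(V-f)\le|\mu|+\delta x .
\]
Lemma~\ref{L.mp} gives $\Psi\le0$, and hence $V\in\Cc_-$. Finally, $\gamma(V-f)=(\A-\delta)V$ outside $[b_1,b_2]$, and $(\A-\delta)V\le\gamma(V-f)\le0$ inside. Together with \eqref{E.classneg}, this proves \eqref{E.step}. \qed

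\section{Proof of Proposition~\ref{P.upper}}\label{A.upper}

Let $\alpha=\beta-\Gamma(s)\in(0,1]$ and $\Lambda=\beta D-N$. We extend $N$, $D$, $\Db$ and $\Lambda$ to $t=\infty$ by their limits. Then
\begin{equation}\label{E.DN}
\Lambda\ge\alpha D\ge0,\qquad dD=\delta\Db\,dt+dN .
\end{equation}
The constants $c_1,\dots,c_5$ and $x_0$ below depend only on $\mu,\sigma,\delta,\beta,\chi$. Recall that $v$ is a period solution for $q=\R v(0,\cdot)$, and that $y\le q(y)\le y+\mu^+/\delta$. For $\mu<0$ we put $a_c\equiv0$.

\subsection{Estimates at a payment}

Let $t<\ell-s$, $z\in S_{s+t}$ and $a=a_c(s+t)$. We claim that
\begin{gather}
v(s+t,z)\le\beta z+c_1,\label{E.e1}\\
a\le x/2\quad\text{whenever }x\ge x_0\text{ and }z\le2x,\label{E.e2}\\
\Db(t)\big(v(s+t,a)-\beta a\big)\le v(s,a)-\beta a+a\Lambda(t)+c_2D(t).\label{E.e3}
\end{gather}
All three are trivial if $a=0$. So assume $a>0$, in which case $\mu\ge0$ and $v'(s+t,a)=\beta$. The lower bound on $v''$ in (C1) gives
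\[
v'(s+t,y)\le\beta+\frac{\eta}{p_0}e^{-p_0y}\quad(y\le a),\qquad
v'(s+t,y)\ge\beta-\frac{\eta}{p_0}e^{-p_0a}\quad(y\ge a).
\]
The first inequality gives \eqref{E.e1} with $c_1=\eta/p_0^2$. The second gives
\[
\chi=\int_a^z\big(\beta-v'(s+t,y)\big)\,dy\le\frac{\eta z}{p_0}e^{-p_0a},
\]
which implies \eqref{E.e2}.

Condition (C1) also gives $\A v\ge-\sigma^2\eta/2$. By (V4), $\partial_sK\le\Fb\,(\delta v+\sigma^2\eta/2)$. Since $\Fb v=K+\Fb q$, for a.e.\ $y$ we have the following inequality between measures in $t$:
\[
d\big(\Db(t)v(s+t,y)\big)\le\frac{\sigma^2\eta}{2}\Db(t)\,dt-q(y)\,dN(t).
\]
Integrating, and using $q(y)\ge y$ and \eqref{E.DN}, we obtain
\[
\Db(t)v(s+t,y)\le v(s,y)-yN(t)+c_2D(t),\qquad c_2=\frac{\sigma^2\eta}{2\delta}.
\]
By continuity this holds for every $y$. Taking $y=a$ gives \eqref{E.e3}.

\subsection{The value of waiting}

Enlarge $x_0$ so that $x_0^2\ge\chi+c_1$, and fix $x\ge x_0$. Put
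\[
G=\max_{0\le y\le x}\{v(s,y)-\beta y\}\ge0,\qquad Y=X-x,\qquad \psi(y)=\beta y+y^2 .
\]
Let $\theta$ be as in Lemma~\ref{L.ver}. It is a stopping time of $B$, and so is independent of $T_1$. Integrating out $T_1$ in \eqref{E.stopped} gives
\begin{equation}\label{E.wait}
v(s,x)=\E\Big[\Db(\theta)v(s+\theta,X(\theta))+\int_{(0,\theta]}q(X(t))\,dN(t)\Big].
\end{equation}
Here and below, terms with the factor $\Db(\theta)$ are zero on $\{\theta=\infty\}$. With $c_3=\chi+c_2$, we claim that
\begin{equation}\label{E.path}
\Db(\theta)v(s+\theta,X(\theta))\le G-\chi+\Db(\theta)\big(\beta x+\psi(Y(\theta))\big)+\frac x2\Lambda(\theta)+c_3D(\theta).
\end{equation}
There are three cases.
\begin{enumerate}
\item If $\theta=\infty$, the claim holds because $D(\theta)=1$ and $c_3\ge\chi$.
\item If $X(\theta)=0$ or $X(\theta)\ge2x$, then $Y(\theta)^2\ge\chi+c_1$. Also $v(s+\theta,X(\theta))\le\beta X(\theta)+c_1$, by \eqref{E.e1} or because $v(\cdot,0)=0$. The claim follows from $\Db+D=1$.
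\item If $0<X(\theta)<2x$, then $X(\theta)\in S_{s+\theta}$. With $a=a_c(s+\theta)$ we have
\[
v(s+\theta,X(\theta))=\beta X(\theta)-\chi+v(s+\theta,a)-\beta a .
\]
The claim follows from \eqref{E.e2} and \eqref{E.e3}.
\end{enumerate}

Insert \eqref{E.path} and $q(X)\le x+Y+\mu^+/\delta$ into \eqref{E.wait}. Using $\beta\Db+N=\beta-\Lambda$ and $N\le D$, we obtain
\begin{equation}\label{E.sum}
\begin{split}
v(s,x)\le{}&G+\beta x-\chi-\frac x2\,\E\Lambda(\theta)+\Big(c_3+\frac{\mu^+}{\delta}\Big)\E D(\theta)\\
&+\E\Big[\Db(\theta)\psi(Y(\theta))+\int_{(0,\theta]}Y\,dN\Big].
\end{split}
\end{equation}
We apply It\^o's formula to $\Db\,\psi(Y)$. The stochastic integral is bounded in $L^2$, because $\Db(t)\le e^{-\delta t}$. By \eqref{E.DN}, the last expectation in \eqref{E.sum} therefore equals
\[
\E\Big[\int_0^\theta(\A-\delta)\psi(Y(t))\,\Db(t)\,dt+\int_{(0,\theta]}\big(Y-\psi(Y)\big)\,dN\Big].
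\]
Both $(\A-\delta)\psi(y)$ and $y-\psi(y)$ are concave quadratics, and so are bounded above. By \eqref{E.DN} again, this expectation is at most $c_4\,\E D(\theta)$.

Since $G+\beta x-\chi=\M v(s,x)\le v(s,x)$ and $\Lambda\ge\alpha D$, inequality \eqref{E.sum} now gives
\[
\Big(\frac{\alpha x}{2}-c_5\Big)\E D(\theta)\le0,\qquad c_5=c_3+c_4+\frac{\mu^+}{\delta}.
\]
Take $C=x_0+2c_5$, and let $x\ge C/\alpha$. Then $x\ge x_0$ and $\alpha x/2>c_5$, so $D(\theta)=0$ almost surely. This means that $\theta=0$. By right-continuity of $v-\M v$ along the path, $x\in S_s$. \qed

\end{document}
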